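\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}
\newtheorem{Assumption}{Assumption}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\X}{\mathbf{X}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\s}{\mathrm{s}}
\newcommand{\bk}{\mathrm{b}}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title{Sharp Thresholds for Rank Selection by CAVI in Bayesian PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian principal component analysis (BPCA) was designed to choose the number of components automatically: the model is given more components than it needs, and coordinate ascent variational inference (CAVI) prunes some of them while learning their prior precisions. The maximizer of the variational objective is known in closed form. We study what the algorithm selects, and find that it can differ greatly from that maximizer. In dimension $d$, from a random initialization of the latent scores, there is a sharp threshold at $\frac12\log d$. If the leading sample eigenvalue, in units of the noise variance, is below it, CAVI prunes every component, however large the sample is. Above it, with few components and a sample size proportional to $d$, this does not happen. Spare components make matters worse: with $k$ of them, in the proportional regime, everything is pruned up to eigenvalues of size $k^{1/3-o(1)}$. In contrast, from the maximum likelihood estimate, CAVI converges and retains exactly the components that reach the Marchenko--Pastur edge. This is the optimal detection threshold, and it is lower than that of the variational maximizer.
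\end{abstract}

\section{Introduction}
\subsection{Bayesian principal component analysis and the choice of the rank}
Probabilistic principal component analysis \citep{tipping} describes centered observations in $\mathbb{R}^d$ by
\[
x_i=\W z_i+\tau_0^{-1/2}\epsilon_i,\qquad i=1,\ldots,n.
\]
Here $\W$ is a $d\times k$ loading matrix, the vectors $z_i\in\mathbb{R}^k$ and $\epsilon_i\in\mathbb{R}^d$ are independent and standard normal, and $n\geqslant d\geqslant k$. We collect the $x_i$ and the $z_i$ as the rows of $\X$ and $\Z$. In BPCA \citep{bishopa}, column $j$ of $\W$ has the prior $\mathcal{N}(0,\Lambda_j^{-1}I_d)$, and $\Lambda=\diag(\Lambda_1,\ldots,\Lambda_k)$ is learned from the data. A component whose precision diverges disappears from the model. This device is called automatic relevance determination (ARD). It lets the user take $k$ large and read off the number of principal components (PCs) after fitting, which is usually done with the CAVI algorithm of \citet{bishopb}.

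\citet{datta} began the convergence analysis of this algorithm, with $\Lambda$ and $\tau_0$ held fixed. For $k=1$ they showed that the direction of the variational mean follows the power iteration. For general $k$ they obtained local exponential convergence under conditions on the limit. They point out that treating the number of PCs as known is a limitation, and they propose extending the analysis to a setting where it is learned, through the penalized criterion of \citet{cherief}. We take up the question for ARD, the mechanism built into BPCA. Once $\Lambda$ is updated, the first thing to determine is the rank of the limit.

\subsection{Contributions and organization of the paper}
The closest earlier work is that of \citet{nakajima13,nakajima15}. They optimize the variational objective in closed form, including over $\Lambda$, and give conditions under which the optimizer has the true rank. They also identify a non-null local solution that exists from the Marchenko--Pastur edge upwards. These results describe the objective and do not say which solution CAVI reaches. Excessive pruning by variational methods has long been observed \citep{mackay}, and \citet{ilin} advise keeping the priors broad during the first iterations. Failures of mean-field inference have been proved for block models \citep{mukherjee} and topic models \citep{ghorbani}. General convergence rates for CAVI require log-concavity or contraction conditions \citep{arnese,lavenant,bhattacharya,caprio}, and do not decide between competing limits. We know of no earlier theorem that locates the signal strength at which the ARD iteration fails from a random start.

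Write $\ell_1\geqslant\cdots\geqslant\ell_d$ for the eigenvalues of $\tau_0\X'\X/n$, and put $\gamma=d/n$. Section~\ref{sec:cavi} describes the algorithm. Our results are the following.
\begin{itemize}
\item In Section~\ref{sec:log}, we prove that randomly initialized CAVI has a \emph{sharp threshold} at $\ell_1=\frac12\log d$, below which it selects rank zero (Theorem~\ref{thm:log}). A signal of constant strength is therefore lost in high dimension, however large the constant.
\item In Section~\ref{sec:spare}, we prove that \emph{spare components raise the threshold}, to at least $k^{1/3-o(1)}$ when $n$ is proportional to $d$ (Theorem~\ref{thm:spare}). The proof uses an exact identity that follows the signal through the nonlinear phase of the algorithm.
\item In Section~\ref{sec:ml}, we prove that CAVI started at the maximum likelihood estimate retains \emph{exactly} the components with $\ell_j\geqslant(1+\sqrt\gamma)^2$ (Theorem~\ref{thm:ml}). This result is deterministic, holds for all dimensions and ranks, and gives the limit and the rates.
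\end{itemize}
The proofs are in the appendices.

\section{Variational inference and CAVI}\label{sec:cavi}
We treat $\tau_0$ as known, except in Proposition~\ref{prop:full}. After multiplying $\X$ and $\W$ by $\sqrt{\tau_0}$, we may take $\tau_0=1$. The variational distribution is $q_\W q_\Z$. The two factors are normal with means $\mu_\W,\mu_\Z$, and their rows are independent with covariances $\Sigma_\W,\Sigma_\Z$. An iteration maximizes the evidence lower bound (ELBO) over $q_\W$, and then over $q_\Z$ and $\Lambda$. The last update is $\Lambda_j=d/\mathbb{E}_q(\W'\W)_{jj}$. It is also the CAVI update for the mean of $\Lambda_j$ under the scale-invariant prior $\mathrm{d}\Lambda_j/\Lambda_j$.

We use the normalized quantities
\[
Y=\X/\sqrt n,\quad S=Y'Y,\quad \mu=\mu_\W,\quad H=n\Sigma_\W,\quad \nu=\mu_\Z/\sqrt n,\quad A=\Sigma_\Z,\quad L=\Lambda/n.
\]
Given $(\nu_0,A_0,L_0)$, the iterates for $t\geqslant1$ are
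\begin{align}
D_t&=A_{t-1}+\nu_{t-1}'\nu_{t-1}+L_{t-1}, & H_t&=D_t^{-1}, & \mu_t&=Y'\nu_{t-1}H_t,\label{eq:W}\\
\Gamma_t&=\gamma H_t+\mu_t'\mu_t, & A_t&=(I+\Gamma_t)^{-1}, & \nu_t&=Y\mu_tA_t,\label{eq:Z}\\
L_t&=\gamma\diag(\Gamma_t)^{-1}.\label{eq:L}
\end{align}
Here $\Gamma_t=\mathbb{E}_q[\W'\W]$, and $\diag(\Gamma_t)$ is its diagonal part. Component $j$ is \emph{pruned} if $(\Gamma_t)_{jj}\to0$, that is, if its precision diverges. The run \emph{collapses} if all components are pruned.

The link with the power iteration found by \citet{datta} takes the form
\begin{equation}\label{eq:power}
\mu_t=S^{t-1}Y'\nu_0R_t,\qquad \nu_t=(YY')^t\nu_0R_tA_t,\qquad R_t=H_1A_1H_2\cdots A_{t-1}H_t.
\end{equation}
Each update decreases the loss $\Psi=-\frac2n\mathrm{ELBO}-\tr S-d\log(2\pi)$, which equals
\begin{equation}\label{eq:loss}
\Psi=-2\tr(\nu'Y\mu)+\tr\{(A+\nu'\nu)(I+\Gamma)\}-k-\log\det A+\tr(L\Gamma)-\gamma k-\gamma\log\det(LH).
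\end{equation}
The value $\Psi=0$ corresponds to the model with no component. We write $\Psi_t$ for the loss at the end of iteration $t$.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. The left and right singular vectors of $Y$ are $u_j$ and $v_j$, and $e_1,\ldots,e_k$ is the standard basis of $\mathbb{R}^k$.

\section{Theoretical analysis of CAVI from a random initialization}
We start from the prior of $\Z$, with its mean perturbed to break the symmetry:
\begin{equation}\label{eq:init}
\mu_\Z^{(0)}=\sigma G,\qquad \Sigma_\Z^{(0)}=I_k,\qquad \Lambda^{(0)}=\lambda_0I_k.
\end{equation}
The entries of $G$ are independent standard normal variables, and the constants $\sigma>0$ and $\lambda_0\geqslant0$ are arbitrary. We consider a sequence of data matrices with $d\to\infty$. Probabilities refer to $G$ only.

\begin{Assumption}\label{ass}
We have $k=o(d)$ and $\gamma\to\gamma_\infty\in[0,1]$. For a fixed integer $r\geqslant1$, we have $\ell_{r+1}\leqslant5$ for large $d$, and the empirical distribution of $\ell_{r+1},\ldots,\ell_d$ converges weakly to the Marchenko--Pastur law with mean $1$ and ratio $\gamma_\infty$ (the point mass at $1$ if $\gamma_\infty=0$).
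\end{Assumption}

The leading $r$ eigenvalues are unrestricted. The conditions on the spectrum hold almost surely in the \emph{spiked model}, where $x_i\sim\mathcal{N}(0,I_d+\W_0\W_0')$ and $\W_0'\W_0$ has eigenvalues $\theta_1\geqslant\cdots\geqslant\theta_r$ of any size. Indeed, $YY'$ is then a white Wishart matrix plus a positive semidefinite matrix of rank at most $r$, so interlacing and the classical limits apply \citep{bai}. For fixed $\theta_j>\sqrt{\gamma_\infty}>0$, one has $\ell_j-\psi(\theta_j)\to0$ \citep{baik}, where
\[
\psi(x)=(1+x)(1+\gamma/x).
\]
The minimum of $\psi$ on $(0,\infty)$ is $\psi(\sqrt\gamma)=(1+\sqrt\gamma)^2$, the Marchenko--Pastur edge.

\subsection{On the threshold for collapse}\label{sec:log}
\begin{Theorem}[Sharp threshold]\label{thm:log}
Suppose that Assumption~\ref{ass} holds and that CAVI is initialized by \eqref{eq:init}. Fix $\eps\in(0,1/3)$.
\begin{enumerate}
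\item[(a)] If $k=d^{o(1)}$ and $\ell_1\leqslant(\frac12-\eps)\log d$, then, for large $d$, the run collapses with probability at least $1-\exp(-d^{\eps/3})$.
\item[(b)] If $\gamma_\infty>0$ and $\ell_1\geqslant\max\{(\frac12+\eps)\log d,\ k^{1+\eps}\}$, then, with probability tending to one, $\lim_t\Psi_t<0$ and $\liminf_t\|\mu_t\|>0$.
\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:log}. For fixed $k$ and $\gamma_\infty>0$ the two parts meet at $\frac12\log d$, whatever the values of $k$, $\gamma_\infty$, $\sigma$ and $\lambda_0$. Part (a) allows $n$ to be arbitrarily large compared with $d$. Its probability bound shows that any polynomial number of independent restarts will, with high probability, all collapse.

The threshold comes from a race between the power iteration and ARD. While the means are small, each iteration adds about $1$ to each diagonal entry of $L_t$. Thus $R_t$ in \eqref{eq:power} behaves like $1/t!$, and the relative amplitude of the leading direction after $t$ iterations is about
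\[
d^{-1/2}\,\ell_1^t/t!.
\]
Its maximum over $t$ is roughly $d^{-1/2}e^{\ell_1}$. The signal can stop the pruning only if this is not small.

\subsection{On the effect of spare components}\label{sec:spare}
One might expect a large $k$ to help, because each column gives another chance of a good initial overlap with the signal. The opposite is true.

\begin{Theorem}[Spare components raise the threshold]\label{thm:spare}
Suppose that Assumption~\ref{ass} holds with $\gamma_\infty>0$ and $k\to\infty$, and that CAVI is initialized by \eqref{eq:init}. If $\ell_1\leqslant k^{1/3-\eps}$ for a fixed $\eps\in(0,1/3)$, then the run collapses with probability tending to one.
\end{Theorem}

The proof is in Appendix~\ref{app:spare}. With $k=\lfloor d/\log d\rfloor$, for example, CAVI discards a component whose variance is $d^{0.3}$ times that of the noise. The mechanism is different from that of Theorem~\ref{thm:log}. The power iteration may now have time to find the signal, but it spreads it over all $k$ columns. The update \eqref{eq:L} examines one column at a time and finds too little in each. We show that the signal stays spread until the precisions are large enough to remove it.

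\begin{Corollary}\label{cor}
Under Assumption~\ref{ass} with $\gamma_\infty>0$, if $\ell_1\leqslant(\frac12-\eps)\log d$, then CAVI initialized by \eqref{eq:init} selects rank zero with probability tending to one, for every choice of $k=o(d)$. In particular, it is inconsistent for the rank in every spiked model with fixed nonzero spikes.
\end{Corollary}
\begin{proof}
Use Theorem~\ref{thm:log}(a) when $k\leqslant\log^4d$, and Theorem~\ref{thm:spare} with $\eps=1/12$ otherwise.
\end{proof}

\citet{bishopb} uses gamma priors with small parameters for $\Lambda_j$ and for the noise precision. The inconsistency persists for that algorithm, whose updates are recalled in Appendix~\ref{app:log}.

\begin{Proposition}\label{prop:full}
Suppose that Assumption~\ref{ass} holds with $\gamma_\infty>0$ and $\ell_1\leqslant\bar\ell$ for a constant $\bar\ell$. Give each $\Lambda_j$ a gamma prior with fixed shape $\alpha$ and rate $\beta$. Give the noise precision any fixed gamma prior, and initialize it at $d/\tr S$. There is $\beta_0>0$, depending on $\bar\ell$, $\gamma_\infty$ and $\sigma$, such that if $\beta\leqslant\beta_0$, then CAVI initialized by \eqref{eq:init} satisfies $\mu_t\to0$ with probability tending to one.
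\end{Proposition}

\section{Theoretical analysis of CAVI from the maximum likelihood estimate}\label{sec:ml}
If $\ell_k>1$, a maximum likelihood estimate of $\W$ is
\begin{equation}\label{eq:ml}
\mu_0=\big(\sqrt{\ell_1-1}\,v_1,\ldots,\sqrt{\ell_k-1}\,v_k\big);
\end{equation}
see \citet{tipping}. Put $\Gamma_0=\mu_0'\mu_0$, and compute $A_0,\nu_0,L_0$ from $\mu_0,\Gamma_0$ by \eqref{eq:Z} and \eqref{eq:L}. When $\ell_j\geqslant(1+\sqrt\gamma)^2$, let $\hat\theta_j$ be the larger root of $\psi(x)=\ell_j$. Define
\[
f(x)=\log(1+x)+\gamma\log(1+x/\gamma)-x.
\]

\begin{Theorem}[Exact selected rank]\label{thm:ml}
Let $\X$ be any data matrix with $\ell_k>1$, and start CAVI from \eqref{eq:ml}. Then $\Gamma_t$ is diagonal with nonincreasing entries, and the following holds for each $j\leqslant k$.
\begin{enumerate}
\item[(a)] If $\ell_j\geqslant(1+\sqrt\gamma)^2$, then $(\Gamma_t)_{jj}\to\hat\theta_j$ and $\mu_te_j\to\hat\theta_j(\hat\theta_j+\gamma)^{-1/2}v_j$. The convergence is exponential if the inequality is strict.
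\item[(b)] If $\ell_j<(1+\sqrt\gamma)^2$, then $(\Gamma_t)_{jj}\sim\gamma/t$, and $\mu_te_j\to0$ faster than any exponential.
\end{enumerate}
If $\hat k$ components fall under (a) and none lies exactly at the edge, then
\[
\Psi_t=\sum_{j\leqslant\hat k}f(\hat\theta_j)+\frac{(k-\hat k)\gamma+o(1)}{t}.
\]
\end{Theorem}

The proof is in Appendix~\ref{app:ml}. The limit is the local solution of \citet{nakajima15}. What is new is that CAVI reaches it, even when $\ell_j$ is so close to the edge that a saddle point lies arbitrarily near. The proof finds an invariant region that prevents the iterates from overshooting.

In the spiked model with $k\geqslant r$, every fixed spike $\theta_j>\sqrt{\gamma_\infty}>0$ is therefore retained, and $\hat\theta_j$ estimates it consistently. This threshold cannot be improved, since a single spike below it cannot be detected consistently by any test \citep{onatski}. The maximizer of the ELBO keeps component $j$ only if $f(\hat\theta_j)\leqslant0$ \citep{nakajima13,nakajima15}. For $n=d$, fixed $k$ and one spike, the same objective thus leads to three different thresholds:
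\begin{center}
\begin{tabular}{ll}
\hline
Procedure & Threshold for $\theta_1$\\
\hline
CAVI from the maximum likelihood estimate & $1$\\
Global maximizer of the ELBO & $2.51\ldots$\\
CAVI from the random start \eqref{eq:init} (to avoid collapse) & $(\frac12+o(1))\log d$\\
\hline
\end{tabular}
\end{center}
For $1<\theta_1<2.51$, the solution that retains the spike has a smaller ELBO than a collapsed run. Choosing among runs by their ELBO then discards a detectable component.

Finally, the slow rate in (b) is not due to the initialization. Lemma~\ref{lem:basic} gives
\[
(\Gamma_t)_{jj}\geqslant\frac{\gamma}{\|D_1\|+(1+\ell_1)t}
\]
for every run. Exponential convergence of the kind proved by \citet{datta} is thus impossible whenever \eqref{eq:L} prunes a component.

\section{Limitations and broader impact}
Theorem~\ref{thm:log}(b) excludes collapse but does not identify the selected rank. For large $k$ we leave open the range between $k^{1/3}$ and $k$, and we do not prove that the exponent $1/3$ is optimal. The collapse results are asymptotic and concern the initialization \eqref{eq:init}. They do not cover large initial loadings, delayed updates of $\Lambda$, or parameter expansion \citep{qi}. Proper hyperpriors and an unknown noise level are treated only for bounded signals. Theorem~\ref{thm:ml} uses exact singular vectors, and it also retains any noise eigenvalue that fluctuates above the edge.

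For users, the results mean that pruning after a random start is weak evidence that a component is absent, and that enlarging $k$ as a precaution can remove real components. A truncated singular value decomposition at the start avoids both problems.

\begin{thebibliography}{99}
\small
\bibitem[Arnese and Lacker(2024)]{arnese} Arnese, M. and Lacker, D. (2024). Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792.
\bibitem[Bai and Silverstein(2010)]{bai} Bai, Z. and Silverstein, J. W. (2010). \emph{Spectral Analysis of Large Dimensional Random Matrices}. Springer, second edition.
\bibitem[Baik and Silverstein(2006)]{baik} Baik, J. and Silverstein, J. W. (2006). Eigenvalues of large sample covariance matrices of spiked population models. \emph{J. Multivariate Anal.}, 97:1382--1408.
\bibitem[Bhattacharya et~al.(2025)]{bhattacharya} Bhattacharya, A., Pati, D., and Yang, Y. (2025). On the convergence of coordinate ascent variational inference. \emph{Ann. Statist.}, 53.
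\bibitem[Bishop(1999a)]{bishopa} Bishop, C. M. (1999a). Bayesian PCA. \emph{Advances in Neural Information Processing Systems}, 11.
\bibitem[Bishop(1999b)]{bishopb} Bishop, C. M. (1999b). Variational principal components. \emph{Ninth International Conference on Artificial Neural Networks}, 509--514.
\bibitem[Caprio et~al.(2026)]{caprio} Caprio, R., Corenflos, A., and Power, S. (2026). Wasserstein contraction of coordinate ascent variational inference. arXiv:2605.30253.
\bibitem[Ch\'erief-Abdellatif(2019)]{cherief} Ch\'erief-Abdellatif, B.-E. (2019). Consistency of ELBO maximization for model selection. \emph{Symposium on Advances in Approximate Bayesian Inference}. arXiv:1810.11859.
\bibitem[Datta et~al.(2025)]{datta} Datta, A., Gagnon, P., and Maire, F. (2025). Exponential convergence of CAVI for Bayesian PCA. arXiv:2505.16145.
\bibitem[Ghorbani et~al.(2019)]{ghorbani} Ghorbani, B., Javadi, H., and Montanari, A. (2019). An instability in variational inference for topic models. \emph{International Conference on Machine Learning}.
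\bibitem[Ilin and Raiko(2010)]{ilin} Ilin, A. and Raiko, T. (2010). Practical approaches to principal component analysis in the presence of missing values. \emph{J. Mach. Learn. Res.}, 11:1957--2000.
\bibitem[Lavenant and Zanella(2024)]{lavenant} Lavenant, H. and Zanella, G. (2024). Convergence rate of random scan coordinate ascent variational inference under log-concavity. \emph{SIAM J. Optim.}, 34.
\bibitem[MacKay(2001)]{mackay} MacKay, D. J. C. (2001). Local minima, symmetry-breaking, and model pruning in variational free energy minimization. Technical note, University of Cambridge.
\bibitem[Mukherjee et~al.(2018)]{mukherjee} Mukherjee, S. S., Sarkar, P., Wang, Y. X. R., and Yan, B. (2018). Mean field for the stochastic blockmodel: optimization landscape and convergence issues. \emph{Advances in Neural Information Processing Systems}, 31.
\bibitem[Nakajima et~al.(2013)]{nakajima13} Nakajima, S., Sugiyama, M., Babacan, S. D., and Tomioka, R. (2013). Global analytic solution of fully-observed variational Bayesian matrix factorization. \emph{J. Mach. Learn. Res.}, 14:1--37.
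\bibitem[Nakajima et~al.(2015)]{nakajima15} Nakajima, S., Tomioka, R., Sugiyama, M., and Babacan, S. D. (2015). Condition for perfect dimensionality recovery by variational Bayesian PCA. \emph{J. Mach. Learn. Res.}, 16:3757--3811.
\bibitem[Onatski et~al.(2013)]{onatski} Onatski, A., Moreira, M. J., and Hallin, M. (2013). Asymptotic power of sphericity tests for high-dimensional data. \emph{Ann. Statist.}, 41:1204--1231.
\bibitem[Qi and Jaakkola(2006)]{qi} Qi, Y. and Jaakkola, T. S. (2006). Parameter expanded variational Bayesian methods. \emph{Advances in Neural Information Processing Systems}, 19.
\bibitem[Rudelson and Vershynin(2013)]{rv} Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-gaussian concentration. \emph{Electron. Commun. Probab.}, 18.
\bibitem[Tipping and Bishop(1999)]{tipping} Tipping, M. E. and Bishop, C. M. (1999). Probabilistic principal component analysis. \emph{J. R. Stat. Soc. B}, 61:611--622.
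\end{thebibliography}

\appendix
\section{Auxiliary lemmas}\label{app:aux}
\begin{Lemma}\label{lem:basic}
For every run and every $t\geqslant1$,
\begin{gather}
\|\mu_t\|^2\leqslant\ell_1\|H_t\|,\qquad \mu_tA_t\mu_t'\preceq I,\qquad \|\nu_t\|^2\leqslant\ell_1,\qquad \frac{\gamma}{\|\Gamma_t\|}I\preceq L_t\preceq\|D_t\|I,\label{eq:basic1}\\
\Big(\frac{\gamma}{\|\Gamma_t\|}+\frac1{1+\|\Gamma_t\|}\Big)I\preceq D_{t+1}\preceq\big(\|D_t\|+1+\|\nu_t\|^2\big)I.\label{eq:basic2}
\end{gather}
Put $c_t=\tr(\mu_t'S\mu_tA_t)$ and $b_t=\tr(\mu_tD_t\mu_t')$, and let $\Psi_{t+1/2}$ be the loss just after $q_\W$ is updated in iteration $t+1$. Then $\|\nu_t\|_F^2\leqslant c_t$ and
\begin{align}
\Psi_t&=-c_t+\log\det(I+\Gamma_t)+\gamma\log\det(D_tL_t^{-1})\geqslant-\ell_1\|\mu_t\|_F^2,\label{eq:psi1}\\
\Psi_{t+1/2}&\leqslant-b_{t+1}+c_t+\log\det(I+\Gamma_t)+\gamma\log\det(D_{t+1}L_t^{-1}).\label{eq:psi2}
\end{align}
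\end{Lemma}
\begin{proof}
The first three bounds follow from $\nu_{t-1}'\nu_{t-1}\preceq D_t$, $\mu_t'\mu_t\preceq A_t^{-1}$ and $A_t\preceq I$. The fourth follows from $\gamma/\|D_t\|\leqslant(\Gamma_t)_{jj}\leqslant\|\Gamma_t\|$, and it gives \eqref{eq:basic2}. Also $\|\nu_t\|_F^2=\tr(\mu_t'S\mu_tA_t^2)\leqslant c_t$.

For \eqref{eq:psi1}, substitute into \eqref{eq:loss} the identities
\[
\tr(\nu_t'Y\mu_t)=c_t,\qquad \tr\{(A_t+\nu_t'\nu_t)(I+\Gamma_t)\}=k+c_t,\qquad \tr(L_t\Gamma_t)=\gamma k.
\]
Both log-determinants are nonnegative, the second by Hadamard's inequality. For \eqref{eq:psi2}, substitute $\tr(\nu_t'Y\mu_{t+1})=b_{t+1}$ and $\tr(D_{t+1}\Gamma_{t+1})=\gamma k+b_{t+1}$, and use $\tr(A_t+\nu_t'\nu_t)\leqslant k+c_t$.
\end{proof}

From here until the end of Appendix~\ref{app:spare}, Assumption~\ref{ass} is in force and $\ell=\max\{\ell_1,5\}$. Positive constants $c,C$ may change from line to line but do not depend on $t$, $d$ or $k$.

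Split $\mu_t=\mu_t^\s+\mu_t^\bk$ and $\nu_t=\nu_t^\s+\nu_t^\bk$. The \emph{signal parts} $\mu_t^\s$ and $\nu_t^\s$ are the projections of the columns on $\mathrm{span}(v_1,\ldots,v_r)$ and $\mathrm{span}(u_1,\ldots,u_r)$, and the remainders are the \emph{bulk parts}. Each part satisfies \eqref{eq:power}, with the same $R_t$. Put
\[
\xi=(u_1,\ldots,u_r)'G,\qquad \eta=\frac{\|\nu_0^\s\|}{\sqrt\gamma}=\frac{\sigma\|\xi\|}{\sqrt d},\qquad K_m=(\nu_0^\bk)'(YY')^m\nu_0^\bk.
\]
The $r\times k$ matrix $\xi$ is standard normal and independent of $\nu_0^\bk$.

Let $M_m$ be the moments of the limiting Marchenko--Pastur law. There are events $\cE$, of probability at least $1-\exp(-c\sqrt d)$ for large $d$, on which $\|\nu_0\|\leqslant3\sigma$ and, uniformly on $\cE$,
\begin{equation}\label{eq:K}
\|K_0-\sigma^2I\|\to0,\qquad \|K_m/\gamma-\sigma^2M_mI\|\to0\quad\text{for each fixed }m\geqslant1.
\end{equation}
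To see this, write $K_m/\gamma=\sigma^2G'QG/d$, where $Q$ has norm at most $5^m$ and rank at most $d$. For a unit vector $x$ and $0<a\leqslant1$, the Hanson--Wright inequality \citep{rv} gives
\[
\mathbb{P}\big(|x'G'QGx-\tr Q|>5^mda\big)\leqslant2e^{-cda^2}.
\]
Take $a=(k/d)^{1/4}$, and take a union bound over $m\leqslant d$ and over a $1/4$-net of the sphere with at most $9^k$ points. The case $m=0$ is the same with $n$ in place of $d$. Finally, $\mathbb{P}(\|G\|>3\sqrt n)\leqslant e^{-n/2}$.

If the signal part is dropped and the limits \eqref{eq:K} are substituted, all the $k\times k$ matrices become scalar. The limits $h_t,\pi_t,w_t,\rho_t,a_t$ of $H_t,R_t,\mu_t'\mu_t/\gamma,\Gamma_t/\gamma,A_t$ satisfy $h_1=\pi_1=(1+\sigma^2)^{-1}$ and
\begin{equation}\label{eq:scalar}
\begin{gathered}
w_t=\sigma^2M_{2t-1}\pi_t^2,\qquad \rho_t=h_t+w_t,\qquad a_t=(1+\gamma_\infty\rho_t)^{-1},\\
h_{t+1}^{-1}=a_t+\gamma_\infty\sigma^2M_{2t}\pi_t^2a_t^2+\rho_t^{-1},\qquad \pi_{t+1}=\pi_ta_th_{t+1}.
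\end{gathered}
\end{equation}

\begin{Lemma}[The noise is pruned]\label{lem:scalar}
For all $\sigma>0$ and $\gamma_\infty\in[0,1]$, we have $th_t\to1$, and $w_t\to0$ faster than any exponential.
\end{Lemma}
\begin{proof}
In this proof write $\gamma$ for $\gamma_\infty$. The function $\varphi(x)=x(1+x)/(1+2x)$ is increasing, and \eqref{eq:scalar} gives
\[
h_{t+1}\leqslant\varphi(\rho_t),\qquad a_th_{t+1}\leqslant(1+\gamma+1/\rho_t)^{-1}.
\]
The Marchenko--Pastur density gives $M_m=\mathbb{E}(1+\gamma+\sqrt\gamma\,\zeta)^{m-1}$, where $\zeta$ is semicircular on $[-2,2]$. Expanding the power and using $\sqrt\gamma\leqslant(1+\gamma)/2$, we get $M_m\leqslant\{(1+\gamma)/2\}^{m-1}\mathrm{Cat}_m$, where $\mathrm{Cat}_m$ is the $m$th Catalan number. Since $\sigma^2\pi_1^2\leqslant1/4$, it follows that
\[
w_t\leqslant\bar w_t:=\frac{\mathrm{Cat}_{2t-1}}4\prod_{s<t}(2+1/\rho_s)^{-2},\qquad \rho_{t+1}\leqslant\varphi(\rho_t)+\bar w_{t+1}.
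\]
Also $\rho_1=(1+2\sigma^2)/(1+\sigma^2)^2\leqslant1$. The ratios $\mathrm{Cat}_{2t+1}/\mathrm{Cat}_{2t-1}$ begin with $5$, $42/5$, $143/14$, $34/3$, and they never exceed $16$. Rounding upwards at each step gives the following upper bounds:
\[
\begin{array}{c|ccccc}
t&1&2&3&4&5\\\hline
\bar w_t&0.250&0.139&0.112&0.094&0.076\\
\rho_t&1&0.806&0.670&0.573&0.497
\end{array}
\]
If $\rho_t\leqslant0.497$ and $\bar w_t\leqslant0.076$, then $\bar w_{t+1}\leqslant0.995\,\bar w_t$ and $\rho_{t+1}\leqslant\varphi(1/2)+0.076<0.497$. Hence $\bar w_t\to0$. As $\varphi(x)<x$ for $x>0$, we get $\rho_t\to0$.

Now $\pi_{t+1}/\pi_t\to0$ and $M_m\leqslant4^m$, so $w_t$ and $M_{2t}\pi_t^2$ decay faster than any exponential. Since $\rho_t\geqslant h_t$, equation \eqref{eq:scalar} gives $1/h_t=O(t)$. Thus $1/\rho_t-1/h_t\to0$, and so $1/h_{t+1}-1/h_t\to1$.
\end{proof}

\begin{Lemma}[The linear regime]\label{lem:linear}
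Work on $\cE$, and suppose that $\eta\ell^m\to0$ for every fixed $m$. Then $\|L_t-I/\rho_t\|\to0$ for each fixed $t$. Moreover, there are constants $t_0,C$ with the following property for large $d$. Let
\[
T=\inf\{t\geqslant t_0:\ \ell\|\mu_t^\s\|^2>\gamma t^{-4}\}.
\]
For $1\leqslant t\leqslant T$, we have $(t/C)I\preceq D_t\preceq(t+C)I$, and the singular values of $t!\,R_t$ lie between $e^{-C\log^2(t+1)}$ and $e^{C\log^2(t+1)}$. For $1\leqslant t<T$, we have $\|\Gamma_t\|\leqslant C\gamma/t$. In particular, the run collapses if $T=\infty$.
\end{Lemma}
\begin{proof}
The signal contributes at most $\eta^2\ell^m$ to $\nu_0'(YY')^m\nu_0/\gamma$. By \eqref{eq:power} and \eqref{eq:K}, any fixed number of iterates therefore approach \eqref{eq:scalar} in operator norm. By Lemma~\ref{lem:scalar}, we can fix $t_0\geqslant100$ so that, for large $d$,
\begin{equation}\label{eq:ind}
(t/2)I\preceq D_t\preceq2tI,\qquad 5\|\mu_t^\bk\|^2\leqslant\gamma t^{-4}
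\end{equation}
holds at $t=t_0$.

Suppose that \eqref{eq:ind} holds at some $t\in[t_0,T)$. Then $\|\mu_t\|^2$ and $\|\nu_t\|^2$ are at most $2\gamma t^{-4}$, so $\|\Gamma_t\|/\gamma\leqslant\|H_t\|+2t^{-4}\leqslant3/t$. By \eqref{eq:basic2},
\[
\lambda_{\min}(D_{t+1})\geqslant\lambda_{\min}(D_t)+1-4/t,\qquad \|D_{t+1}\|\leqslant\|D_t\|+1+2t^{-4}.
\]
Also $\|\mu^\bk_{t+1}\|\leqslant5\|H_{t+1}\|\,\|\mu_t^\bk\|\leqslant\|\mu_t^\bk\|/10$. Thus \eqref{eq:ind} holds at $t+1$.

Summing the increments shows that $D_t$ has its spectrum in $[t-C\log t,\,t+C]$ for $t_0\leqslant t\leqslant T$. For $t_0\leqslant t<T$, the spectrum of $A_t$ lies in $[1-3/t,1]$. Multiplying these bounds, and using $\sum_{s\leqslant t}\log(s+1)/s\leqslant C\log^2(t+1)$, gives the claim on $R_t$.
\end{proof}

\section{Details of the analysis of the logarithmic threshold}\label{app:log}
\begin{proof}[Proof of Theorem~\ref{thm:log}(a)]
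Since $k=d^{o(1)}$, Gaussian concentration gives $\eta\leqslant d^{-1/2+\eps/4}$ outside an event of probability $\exp(-cd^{\eps/2})$. When this bound and $\cE$ hold, Lemma~\ref{lem:linear} applies. If $T$ were finite, its definition and \eqref{eq:power} would give
\[
1<T^2\eta\,\ell^T\|R_T\|\leqslant C\eta\frac{\{(1+\eps)\ell\}^T}{T!}\leqslant C\eta\,e^{(1+\eps)\ell}\leqslant Cd^{-\eps/4}.
\]
This is false for large $d$. Hence $T=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:log}(b)]
Here $\ell=\ell_1\to\infty$, and $\gamma$ is bounded away from zero. Put $\eta_1=\|u_1'\nu_0\|/\sqrt\gamma$. With probability tending to one, $\cE$ holds and
\[
\ell^{-1}\sqrt{k/d}\leqslant\eta_1\leqslant\eta\leqslant\ell\sqrt{k/d}.
\]
We work on this event.

\emph{Step 1: the signal emerges before the precisions reach $\ell$.} We claim that there is a time $T$ with
\begin{equation}\label{eq:exit}
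\|D_T\|\leqslant(1-\eps/3)\ell,\qquad \|\Gamma_T\|\leqslant C\ell,\qquad \|v_1'\mu_T\|\geqslant e^{-C\log^2\ell}.
\end{equation}
If $\log^2\ell\geqslant\log d$, then $T=1$ works, because $I\preceq D_1\preceq CI$ and $v_1'\mu_1=\sqrt\ell\,u_1'\nu_0H_1$.

Otherwise $k\leqslant\ell=d^{o(1)}$, so Lemma~\ref{lem:linear} applies, and we take its $T$. Let $t_1=\lceil\frac12(1+\eps)\log d\rceil$, so that $t_1\leqslant(1-\eps/2)\ell+1$. If $T>t_1$, then Stirling's formula gives
\[
\sqrt{\ell/\gamma}\,\|v_1'\mu_{t_1}\|\geqslant\eta_1\frac{\ell^{t_1}}{t_1!}e^{-C\log^2(t_1+1)}\geqslant e^{t_1}d^{-1/2-o(1)}>1,
\]
contrary to the definition of $T$. So $T\leqslant t_1$. The first two bounds in \eqref{eq:exit} now follow from Lemma~\ref{lem:linear} and \eqref{eq:basic1}. For the third, $\eta\ell^T\|R_T\|>T^{-2}$, while $\eta_1/\eta\geqslant\ell^{-2}$ and the condition number of $R_T$ is at most $e^{C\log^2\ell}$.

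\emph{Step 2: the loss becomes negative.} Suppose that it never does. Let $m=\lceil\log^3\ell\rceil$, and consider times $T\leqslant t\leqslant T+m$. Lemma~\ref{lem:basic} gives
\[
\|\Gamma_{t+1}\|\leqslant(\gamma+\ell)\|H_{t+1}\|\leqslant C\ell\|\Gamma_t\|,\qquad \|D_{t+1}\|\leqslant\|D_t\|+1+\ell.
\]
Thus $\log\|\Gamma_t\|$, $\log\|L_t^{-1}\|$, $\log\|D_t\|$ and $\log\|D_{t+1}\|$ are at most $Cm\log\ell$. Since the loss is nonnegative, \eqref{eq:psi1} and \eqref{eq:psi2} imply
\[
\max\{c_t,b_{t+1}\}\leqslant J:=Ckm\log\ell.
\]
The hypothesis $k^{1+\eps}\leqslant\ell$ gives $mJ=o(\ell)$. Using $\|\nu_t\|^2\leqslant J$ in \eqref{eq:basic2}, we get $\|D_t\|\leqslant(1-\eps/4)\ell$ throughout this period.

For $T\leqslant t<T+m$, use $\|L_t^{1/2}\Gamma_tL_t^{1/2}\|\leqslant\tr(L_t\Gamma_t)=\gamma k$ to obtain
\begin{align*}
\|A_t^{-1/2}D_{t+1}A_t^{-1/2}\|&\leqslant1+c_t+\|L_t\|+\gamma k\leqslant(1-\eps/5)\ell,\\
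\|D_{t+1}^{1/2}A_{t+1}^{-1}D_{t+1}^{1/2}\|&\leqslant\|D_{t+1}\|+\gamma+b_{t+1}\leqslant(1-\eps/5)\ell.
\end{align*}
The row vector $\chi_t=v_1'\mu_tA_t^{1/2}$ satisfies
\[
\chi_{t+1}=\ell\,\chi_t\,(A_t^{1/2}H_{t+1}^{1/2})(H_{t+1}^{1/2}A_{t+1}^{1/2}).
\]
By the last two bounds, each bracket has smallest singular value at least $\{(1-\eps/5)\ell\}^{-1/2}$. Together with \eqref{eq:exit}, this gives
\[
\|\chi_{T+m}\|\geqslant(1-\eps/5)^{-m}e^{-C\log^2\ell}>1,
\]
which contradicts $\mu_tA_t\mu_t'\preceq I$.

The loss therefore becomes negative, and it never increases. By \eqref{eq:psi1}, $\|\mu_t\|$ is then bounded away from zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:full}]
Let $\tau$ be the current variational mean of the noise precision, whose prior has shape $\alpha'$ and rate $\beta'$. The updates are
\begin{gather*}
H=\{\tau(A+\nu'\nu)+L\}^{-1},\qquad \mu=\tau Y'\nu H,\qquad A=(I+\tau\Gamma)^{-1},\qquad \nu=\tau Y\mu A,\\
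L_{jj}=\frac{\gamma+2\alpha/n}{\Gamma_{jj}+2\beta},\qquad
\frac1\tau=\frac{\tr S-2\tr(\nu'Y\mu)+\tr\{(A+\nu'\nu)\Gamma\}+2\beta'/n}{d+2\alpha'/n},
\end{gather*}
with $\Gamma=\gamma H+\mu'\mu$. Since $\tr S/d\to1$ and $k=o(d)$, we have $\tau=1+o(1)$ as long as $\mu$, $\nu$ and $\Gamma$ are bounded. Any fixed number of iterates therefore approach a scalar recursion that is continuous in $\beta$ and equals \eqref{eq:scalar} at $\beta=0$.

Take $\bar\ell\geqslant5$ and $x=1/(4\bar\ell)$. By Lemma~\ref{lem:scalar}, for small $\beta$ and large $d$ the run enters, with probability tending to one, the region
\[
\|H\|\leqslant x,\qquad \|\mu\|^2\leqslant\gamma x^2/8,\qquad 0.9\leqslant\tau\leqslant1.1.
\]
Require also $2\beta\leqslant\gamma x^2/8$. In this region, $L\succeq(1/x-1/4)I$ and $\tau A\succeq I/2$. The next $H$ thus has norm at most $x$, and $\|\mu\|$ is multiplied by at most $1.1^2\,\bar\ell x<1/2$. The region is invariant and $\mu_t\to0$.
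\end{proof}

\section{Details of the analysis with many components}\label{app:spare}
Write $B_t=(\mu_t^\bk)'\mu_t^\bk$ and $N_t=(\nu_t^\bk)'\nu_t^\bk$. By \eqref{eq:power}, $N_0=K_0$ and
\begin{equation}\label{eq:bulk}
B_t=R_t'K_{2t-1}R_t,\qquad N_t=A_tR_t'K_{2t}R_tA_t.
\end{equation}
Let $\cU_0\subset\mathbb{R}^k$ be the row space of $\xi$, and put $\cV_t=H_t\cU_{t-1}$ and $\cU_t=A_t\cV_t$. The rows of $\mu_t^\s$ lie in $\cV_t$, and those of $\nu_t^\s$ lie in $\cU_t$. With $\Pi$ denoting orthogonal projection,
\[
\delta_t=\max_j\|\Pi_{\cV_t}e_j\|
\]
measures how much of the signal a single column can carry.

The matrices $H_t$ and $A_t$ can be badly conditioned when the signal is large. The next lemma replaces them by matrices in which the signal does not appear explicitly. Using the $L_t$, $B_t$ and $N_t$ of the actual run, define $\tilde A_0=I$ and
\[
\tilde H_t=(\tilde A_{t-1}+N_{t-1}+L_{t-1})^{-1},\qquad \tilde A_t=(I+\gamma\tilde H_t+B_t)^{-1}.
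\]

\begin{Lemma}\label{lem:shadow}
For all $t\geqslant1$, we have $\cV_t=\tilde H_t\cU_{t-1}$ and $\cU_t=\tilde A_t\cV_t$. The range of $H_t-\tilde H_t$ lies in $\cV_t$, and the range of $A_t-\tilde A_t$ lies in $\cU_t$.
\end{Lemma}
\begin{proof}
Let $M,\tilde M$ be invertible matrices whose difference has range in a subspace $\cV$. Then $M^{-1}-\tilde M^{-1}=\tilde M^{-1}(\tilde M-M)M^{-1}$ has range in $\tilde M^{-1}\cV$. Hence $M^{-1}\cV\subset\tilde M^{-1}\cV$, with equality by dimension. Apply this alternately to
\begin{align*}
H_t^{-1}-\tilde H_t^{-1}&=A_{t-1}-\tilde A_{t-1}+(\nu^\s_{t-1})'\nu^\s_{t-1},\\
A_t^{-1}-\tilde A_t^{-1}&=\gamma(H_t-\tilde H_t)+(\mu_t^\s)'\mu_t^\s.
\end{align*}
By induction, their ranges lie in $\cU_{t-1}$ and $\cV_t$, respectively.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spare}]
Work on $\cE$, and put
\[
T_0=\Big\lceil\frac{\log k}{\sqrt{\log\log k}}\Big\rceil,\qquad T_1=\lceil k^{1/3-\eps}\log k\rceil.
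\]
For each constant $C$, we have $C^{T_0}=k^{o(1)}$, while $\sum_{s\geqslant T_0}C^s/(s!)^2$ decays faster than any power of $k$.

\emph{Step 1: a reference run and regular times.} A superscript $\circ$ marks the run in which $\nu_0$ is replaced by $\nu_0^\bk$. This run is independent of $\xi$ and has no signal part, so Lemma~\ref{lem:linear} applies to it with $T=\infty$. Hence there is a constant $\kappa\in(0,1/8)$ such that the entries of $L_s^\circ$ lie in $[2\kappa s,\,s/(2\kappa)]$ for all $s\geqslant1$.

Call a time $t$ \emph{regular} if the diagonal entries of $L_s$ lie in $[\kappa s,\,s/\kappa]$ for all $1\leqslant s<t$. If $t$ is regular, then for $1\leqslant s\leqslant t$ we obtain successively, from the definitions, \eqref{eq:bulk} and \eqref{eq:basic1},
\begin{equation}\label{eq:reg}
\begin{gathered}
\|H_s\|+\|\tilde H_s\|\leqslant\frac Cs,\qquad \|R_s\|\leqslant\frac{C^s}{s!},\qquad \|B_s\|+\|N_s\|\leqslant\frac{C^s}{(s!)^2},\\
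\|\tilde H_s^{-1}\|\leqslant Cs,\qquad \|\tilde A_s^{-1}\|\leqslant C,\qquad \|\mu_s^\s e_j\|^2\leqslant\frac{C\ell\delta_s^2}{s}.
\end{gathered}
\end{equation}

\emph{Step 2: the signal is spread at time $T_0$.} Call the matrices $H_s^\circ$, $A_s^\circ$ ($1\leqslant s\leqslant T_0$) and $K_m$ ($0\leqslant m\leqslant2T_0$) \emph{letters}. Let $\mathcal{T}_p$ be the set of nonzero vectors obtained by applying at most $p$ letters to some $e_j$, and define
\[
[M]_p=\max_{x\in\mathcal{T}_p}\|Mx\|/\|x\|.
\]
This seminorm increases with $p$. If $Q$ is a product of $q$ letters, then $[PMQ]_p\leqslant\|P\|\,[M]_{p+q}\,\|Q\|$ for every $P$.

Put $p_t=20T_0(T_0-t)$. The set $\mathcal{T}_{p_0}$ has at most $\exp(C\log^2k)$ elements, and it is independent of the uniformly distributed $r$-dimensional subspace $\cU_0$. For a fixed unit vector $x$, we have $\mathbb{P}(\|\Pi_{\cU_0}x\|^2>a)\leqslant Ce^{-cka}$. Thus, with probability tending to one,
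\[
[\Pi_{\cU_0}]_{p_0}\leqslant\Delta_0:=k^{-1/2}\log^2k.
\]
The rest of the proof is deterministic.

We claim that, for a large constant $C_1$, with $\Delta_t=C_1^t\Delta_0$, the following holds for $1\leqslant t\leqslant T_0$. The time $t+1$ is regular, $\|L_t-L_t^\circ\|\leqslant t\Delta_t$, and each of
\[
t(H_t-H_t^\circ),\quad A_t-A_t^\circ,\quad \tilde A_t-A_t^\circ,\quad \Pi_{\cV_t},\quad \Pi_{\cU_t}
\]
has seminorm $[\cdot]_{p_t}$ at most $\Delta_t$.

At time $0$ the matrices $A_0,\tilde A_0,A_0^\circ$ coincide, as do $L_0,L_0^\circ$ and $N_0,N_0^\circ$. Assume the claim before time $t$, and write $\Delta=\Delta_{t-1}$. The five estimates below use fewer than $20T_0$ additional letters in total, so we omit the index of the seminorm. Their constants do not depend on $C_1$.
\begin{enumerate}
\item[(i)] Expand $N_{t-1}-N_{t-1}^\circ$ by \eqref{eq:bulk} as a telescoping sum, with reference factors to the right of each difference. There are at most $4t$ terms, each of seminorm at most $\Delta C^t/(t!)^2$. Hence $[N_{t-1}-N^\circ_{t-1}]\leqslant C\Delta/t$. The identity $\tilde H_t-H_t^\circ=\tilde H_t(D_t^\circ-\tilde H_t^{-1})H_t^\circ$ then gives $[\tilde H_t-H_t^\circ]\leqslant C\Delta/t$.
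\item[(ii)] For symmetric invertible $M$, one has $\|\Pi_{M\cV}x\|\leqslant\|M^{-1}\|\,\|\Pi_\cV Mx\|$. By Lemma~\ref{lem:shadow} and \eqref{eq:reg},
\[
[\Pi_{\cV_t}]\leqslant Ct\big([\Pi_{\cU_{t-1}}H_t^\circ]+[\tilde H_t-H_t^\circ]\big)\leqslant C\Delta.
\]
By the same lemma and symmetry, $H_t-\tilde H_t=(H_t-\tilde H_t)\Pi_{\cV_t}$. Hence $[H_t-H_t^\circ]\leqslant C\Delta/t$.
\item[(iii)] As in (i), we now get $[B_t-B_t^\circ]\leqslant C\Delta/t$ and $[\tilde A_t-A_t^\circ]\leqslant C\Delta$.
\item[(iv)] As in (ii), we get $[\Pi_{\cU_t}]\leqslant C\Delta$ and $[A_t-A_t^\circ]\leqslant C\Delta$.
\item[(v)] By (ii), (iii) and \eqref{eq:reg}, $|(\Gamma_t-\Gamma_t^\circ)_{jj}|\leqslant C(\Delta+\ell\Delta^2)/t$. Here $\ell\Delta\leqslant1$, because $\Delta=k^{-1/2+o(1)}$. Since $(\Gamma_t^\circ)_{jj}$ is of order $1/t$, we get $\|L_t-L_t^\circ\|\leqslant Ct\Delta$, and $t+1$ is regular.
\end{enumerate}
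This proves the claim. In particular, $\delta_t\leqslant k^{-1/2+o(1)}$ for $t\leqslant T_0$. For each fixed $t$, Lemma~\ref{lem:linear} for the reference run also gives $\|L_t-I/\rho_t\|\to0$.

\emph{Step 3: the signal stays spread until time $T_1$.} Define diagonal matrices by $\hat A_0=I$ and
\[
\hat H_s=(\hat A_{s-1}+L_{s-1})^{-1},\qquad \hat A_s=(I+\gamma\hat H_s)^{-1}.
\]
Put $y_{s,j}=1/(\hat H_s)_{jj}$. At regular times $s$, these numbers are of order $s$, and
\[
\|\tilde H_s-\hat H_s\|\leqslant\frac C{s^2}\big(\|\tilde A_{s-1}-\hat A_{s-1}\|+\|N_{s-1}\|\big),\qquad \|\tilde A_s-\hat A_s\|\leqslant\|\tilde H_s-\hat H_s\|+\|B_s\|.
\]
By \eqref{eq:reg} and induction,
\begin{equation}\label{eq:diag}
\|\tilde H_s-\hat H_s\|+\|\tilde A_s-\hat A_s\|\leqslant C^s/(s!)^2.
\end{equation}

We prove by induction on $t\in[T_0,T_1]$ that $t$ is regular and that $\delta_s\leqslant k^{-1/2+\eps}$ for all $s\leqslant t$. Step 2 gives the case $t=T_0$. Assume the statement for some $t<T_1$. Put $\omega=k^{-2/3+\eps}$, so that $\ell\delta_s^2\leqslant\omega$ and
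\begin{equation}\label{eq:third}
\omega T_1^2=O(k^{-\eps}\log^2k)\to0.
\end{equation}
Lemma~\ref{lem:shadow} gives $|(H_s-\tilde H_s)_{jj}|\leqslant C\delta_s^2/s$. With \eqref{eq:reg} and \eqref{eq:diag}, this yields, for $s\leqslant t$,
\[
\Big|\frac1{(L_s)_{jj}}-\frac1{y_{s,j}}\Big|=\Big|\frac{(\Gamma_s)_{jj}}\gamma-(\hat H_s)_{jj}\Big|\leqslant\frac{C(\omega+2^{-s})}s.
\]
The entry $(L_s)_{jj}$ is of order $s$: for $s<t$ by regularity, and for $s=t$ by this last bound. Therefore
\begin{equation}\label{eq:y}
(L_s)_{jj}=y_{s,j}+O\big(s(\omega+2^{-s})\big),\qquad y_{s+1,j}=(L_s)_{jj}+\frac{y_{s,j}}{y_{s,j}+\gamma}.
\end{equation}
For $s\geqslant T_0$, the error is $o(1)$ and each increment of $y_{s,j}$ is $1+o(1)$. Since $L_{T_0}=(1+o(1))L_{T_0}^\circ$ entrywise, the time $t+1$ is regular.

Next let $\Omega_s=\max_{i,j}|y_{s,i}-y_{s,j}|$. By \eqref{eq:y},
\[
\Omega_{s+1}\leqslant(1+C/s^2)\Omega_s+Cs(\omega+2^{-s}).
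\]
For each fixed $s$, Step 2 gives $\Omega_s\to0$. Iterating from a large fixed time and using \eqref{eq:third}, we find that $\max_{s\leqslant t+1}\Omega_s=o(1)$, uniformly in $t$. The product of the condition numbers of the matrices $\hat H_{s+1}\hat A_s$, for $T_0\leqslant s\leqslant t$, is therefore at most
\[
\exp\Big(C\sum_{s=T_0}^{t+1}\Omega_s/s\Big)=k^{o(1)}.
\]
Let $\hat P$ be the product of these diagonal matrices, and let $\tilde P=\tilde H_{t+1}\tilde A_t\cdots\tilde H_{T_0+1}\tilde A_{T_0}$. By \eqref{eq:diag},
\[
\|\tilde P-\hat P\|\leqslant\Big\{\exp\Big(\sum_{s\geqslant T_0}\frac{C^s}{(s!)^2}\Big)-1\Big\}\prod_{s=T_0}^t\|\hat H_{s+1}\hat A_s\|\leqslant\frac{\lambda_{\min}(\hat P)}k.
\]
Lemma~\ref{lem:shadow} gives $\cV_{t+1}=\tilde P\cV_{T_0}$. Since $\hat P$ is diagonal, every unit vector $x\in\cV_{T_0}$ satisfies
\[
\frac{|e_j'\tilde Px|}{\|\tilde Px\|}\leqslant2\big(k^{o(1)}\delta_{T_0}+1/k\big)\leqslant k^{-1/2+o(1)}.
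\]
Thus $\delta_{t+1}\leqslant k^{-1/2+\eps}$, which completes the induction.

\emph{Step 4: collapse.} There is a constant $C_2\geqslant2$ such that $\|H_s\|\leqslant C_2/s$ for $s\leqslant T_1$. Suppose that this bound holds up to some $t\geqslant T_1$. As $t\geqslant\ell\log k$, equation \eqref{eq:power} gives
\[
\|\mu_t\|\leqslant3\sigma(C_2\ell)^t/t!\leqslant2^{-t}.
\]
So $\|\Gamma_t\|\leqslant\gamma C_2/t+4^{-t}$, and \eqref{eq:basic2} gives $\lambda_{\min}(D_{t+1})\geqslant t/C_2+1/2\geqslant(t+1)/C_2$. The bound therefore holds for all $t$, and $\Gamma_t\to0$.
\end{proof}

\section{Details of the analysis from the maximum likelihood estimate}\label{app:ml}
\begin{proof}[Proof of Theorem~\ref{thm:ml}]
By induction, all the $k\times k$ matrices are diagonal and $\mu_te_j$ is a positive multiple of $v_j$. The columns thus evolve separately. Fix $j$, and in this proof write
\[
\ell=\ell_j,\qquad g=(\Gamma_t)_{jj},\qquad m=\|\mu_te_j\|^2,\qquad c=\frac{\ell m}{1+g},\qquad p=\frac{g(1+c)}{1+g}.
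\]
A superscript $+$ denotes the next iterate. We have $(D_{t+1})_{jj}=(p+\gamma)/g$. With $b=(D_{t+1})_{jj}\,m^+$, the updates \eqref{eq:W}--\eqref{eq:L} become
\begin{equation}\label{eq:map}
b=\ell\,\frac c{1+c}\,\frac p{p+\gamma},\qquad g^+=g\,\frac{\gamma+b}{\gamma+p},\qquad c^+=\ell\,\frac{g^+}{1+g^+}\,\frac b{b+\gamma}.
\end{equation}
Let $\theta=\hat\theta_j$ in case (a), and $\theta=0$ in case (b). The increasing function
\[
\Phi(x)=\frac{\ell x^2}{(1+x)(x+\gamma)}=\frac{\ell x}{\psi(x)}
\]
satisfies $\Phi(\theta)=\theta$, and $\Phi(x)<x$ for $x>\theta$.

\emph{The region $\theta\leqslant c\leqslant g$ is invariant.} It contains the initial point, where $c=g=\ell-1$. In this region $c\leqslant p\leqslant g$, so \eqref{eq:map} gives
\[
\theta=\Phi(\theta)\leqslant b\leqslant\Phi(p)\leqslant p.
\]
It follows that $g\geqslant g^+\geqslant p(\gamma+b)/(\gamma+p)\geqslant b$. Using \eqref{eq:map} again, we get $\theta\leqslant c^+\leqslant\Phi(g^+)\leqslant g^+$, as required.

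\emph{Convergence.} Along the run,
\begin{equation}\label{eq:dec}
g-g^+\geqslant\frac{gp}{\gamma+p}\Big(1-\frac\ell{\psi(p)}\Big),\qquad \theta+\frac{g-\theta}{1+g}\leqslant p\leqslant\ell-1.
\end{equation}
If $g$ had a limit above $\theta$, its decrements would be bounded away from zero. So $g$ decreases to $\theta$, and $c\to\theta$. In case (a), it follows that
\[
m=\frac{c(1+g)}\ell\to\frac{\theta^2}{\theta+\gamma}.
\]
If $\ell>(1+\sqrt\gamma)^2$, then $\psi'(\theta)>0$. Since $\psi$ is convex, \eqref{eq:dec} bounds $g-g^+$ below by a positive constant times $g-\theta$. Hence $g$, $c$ and $m$ converge exponentially.

In case (b), $g\to0$, so $(D_t)_{jj}\to\infty$ and $m^+/m\leqslant\ell^2/(D_{t+1})_{jj}^2\to0$. Lemma~\ref{lem:basic} gives $(D_t)_{jj}=O(t)$, so the identity $g=\gamma/(D_t)_{jj}+m$ implies $\gamma/g=(D_t)_{jj}+o(1)$. Therefore $(D_{t+1})_{jj}=(D_t)_{jj}+1+o(1)$, and $g\sim\gamma/t$.

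\emph{The loss.} By \eqref{eq:psi1}, column $j$ contributes
\[
-c+\log(1+g)+\gamma\log\frac g{g-m}
\]
to $\Psi_t$. In case (a) this tends to $f(\hat\theta_j)$, exponentially if $\ell_j$ is above the edge. In case (b) it equals $(\gamma+o(1))/t$. Summing over $j$ completes the proof.
\end{proof}

\end{document}
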